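# The Communication Cost of Powertrain Uncertainty in Bidirectional Vehicle Platoons Under Synchronous Sample-and-Hold Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many communication rounds a bidirectional platoon of $N$ followers needs in order to converge with a rate and an overshoot that do not depend on $N$. The vehicles share a powertrain lag that varies arbitrarily in $[\tau_-,\tau_+]$. They broadcast in synchronous rounds and hold a common linear feedback between rounds. Measurements are exact and inputs are unconstrained.

For every prescribed rate and every sufficiently large overshoot bound, event-triggered rounds cost $\Theta(N)$. The best time-triggered protocol costs $\Theta(N^{2\alpha})$, even with aperiodic sampling and a different gain in each round. The exponent is the root of an explicit integral, and $2\alpha$ increases from $1$ toward $2$ with the ratio $\tau_+/\tau_-$. With a larger overshoot bound, both orders remain attainable under denial-of-service (DoS) attacks whose duration and retry losses leave a positive fraction of time available.

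We also bound the cost of the dynamic event-triggered mechanism of Han et al. With gains of order $N^2$ and a fixed margin in its design inequality, it needs $\Omega(N^2)$ broadcasts per vehicle for the same task. Our event-triggered protocol needs $O(N^{1+\epsilon})$ at that gain order.

## I. Introduction

Vehicles in a platoon coordinate over a wireless channel that has limited capacity and can be jammed. Their powertrain response also changes with driving conditions. Han et al. [1] treat these difficulties together by combining a dynamic trigger of Girard's type [2], the DoS model of [3], and a robust matrix inequality. Their simulations show fewer transmissions than with static triggering. They also examine how the certified convergence rate depends on platoon size, topology and uncertainty.

This raises two questions. How much more communication can be saved, and how much of the remaining cost is caused by the uncertainty? We study them for the bidirectional topology considered in [1]. With fixed symmetric gains, its stability margin decreases like $N^{-2}$ [4], so maintaining a given rate becomes expensive as the platoon grows.

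When the model is exact, varying the step size is a classical remedy. Young's Chebyshev steps [5] replace the condition number by its square root, and suitable orderings control the growth of perturbations [6], [7]. Periodic Chebyshev gains are used for first-order consensus in [8], and time-varying gains for high-order agents in [9]. For exact gradient descent on quadratics, [10] bounds the number of long steps in a schedule. Computer-aided analysis shows that long steps are sensitive to relative errors [11]. These works do not determine how much acceleration survives a fixed relative error in every step, which is what a varying lag produces.

Event triggering and time triggering have been compared rigorously for noisy integrators. Event triggering gains a factor of three in a single loop [12], whereas a level trigger loses to periodic sampling in large consensus networks [13]. In our setting the gap is a power of $N$, and it holds against every predetermined schedule of rounds and gains.

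The contributions are as follows.

- We prove an $\Omega(N^{2\alpha})$ lower bound for synchronous time-triggered sample-and-hold protocols, and construct a protocol that attains it.
- We construct an event trigger that attains the optimal order $N$ for synchronous rounds, whatever the lag interval. Both constructions extend to DoS attacks. At the price of a factor $N^\epsilon$, both work with gains of the smallest possible order, $N^2$.
- We prove that the mechanism of [1], at that gain order and with a fixed design margin, needs $\Omega(N^2)$ broadcasts per vehicle.

Section II sets up the problem. Section III contains the results and proofs, Section IV evaluates the exponent, and Section V concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or induced norm. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the lag interval, the performance requirement and other fixed parameters, but never on $N$ or on the protocol. The symbol $C_0$ denotes an absolute constant. We write $X\asymp Y$ if $cY\le X\le CY$.

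## II. Problem Formulation

### A. Vehicle Model

Vehicle $0$ leads vehicles $1,\dots,N$. The states $x_i=(p_i,v_i,a_i)^T$ obey

$$
\dot x_i=A(\varpi)x_i+\varpi Bu_i,\qquad
A(\varpi)=\begin{bmatrix}0&1&0\\0&0&1\\0&0&-\varpi\end{bmatrix},\quad
B=\begin{bmatrix}0\\0\\1\end{bmatrix},
\tag{1}
$$

with $u_0=0$. As in [1], the inverse lag $\varpi(t)=1/\tau(t)$ is common to all vehicles and unknown. It may be any measurable function with values in $[\varpi_-,\varpi_+]$, where $\varpi_->0$. Put

$$\rho=\varpi_+/\varpi_-=\tau_+/\tau_- .$$

### B. Communication Topology

Each follower hears its predecessor and its successor, if it has one. The information flow matrix $\mathcal H$ is tridiagonal, with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. Its eigenvalues are

$$\lambda_n=4\sin^2\frac{(2n-1)\pi}{4N+2},\qquad n=1,\dots,N.$$

Thus $\lambda_1\asymp N^{-2}$, $1\le\lambda_N<4$, $\lambda_{n+1}\le9\lambda_n$ and $\sqrt{\lambda_{n+1}}-\sqrt{\lambda_n}\le\pi/N$. For $\lambda\in[\lambda_1,1]$, the largest eigenvalue $\lambda'\le\lambda$ therefore satisfies

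$$
\lambda'\ge\lambda/9,\qquad \ln(\lambda/\lambda')\le \frac{6\pi}{N\sqrt\lambda}. \tag{2}
$$

### C. DoS Attacks

Following [1], [3], the interval $[0,t)$ contains at most $T_1+t/T_2$ attacks, of total length at most $D_1+t/D_2$. Transmissions are retried with period $h$, which prolongs each attack by at most $h$. The resulting affected intervals are common to all vehicles, and all inputs vanish on them.

Attacks enter only in Section III-E. Our lower bounds hold without attacks, and hence also when attacks are allowed.

### D. Control Law and Communication Cost

Let $e_i=x_i-x_0+(il,0,0)^T$, where $l$ is the desired spacing. The neighborhood errors are the blocks $q_i$ of $q=(\mathcal H\otimes I_3)e$.

A *protocol* has instants $0=t_1<t_2<\cdots$, without finite accumulation, at which all vehicles broadcast. In round $j$ it applies

$$
u_i(t)=-K_jq_i(t_j),\qquad t\in[t_j,t_{j+1}),\quad K_j=(k_{j1},k_{j2},k_{j3}). \tag{3}
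$$

The protocol is *time-triggered* if all $t_j$ and $K_j$ are fixed in advance. It is *event-triggered* if they may depend on the trajectory, in which case a trigger at any vehicle starts a round for all. The mechanism of [1] uses asynchronous broadcasts and a predictor, and is treated separately in Section III-F.

An orthogonal diagonalization of $\mathcal H$ splits $e$ into modes $x=(p,v,a)^T$, one for each eigenvalue $\lambda$:

$$
\dot x=A(\varpi)x+\varpi Bu,\qquad u=-\lambda K_jx(t_j). \tag{4}
$$

Fix $M\ge1$ and $\varsigma>0$, independent of $N$. We require, for every initial error and every admissible lag,

$$
\|e(t)\|\le Me^{-\varsigma t}\|e(0)\|,\qquad t\ge0. \tag{5}
$$

Let $t_*=2\varsigma^{-1}\ln(4M)$, so that $\|e(t)\|\le\|e(0)\|/4$ for $t\ge t_*/2$. The *cost* of a protocol is the worst-case number of rounds that start in $[0,t_*)$.

## III. Main Results

### A. The Exponent

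A step whose size is known only up to the factor $\rho$ has worst-case multiplier

$$
\phi_\rho(x)=\max_{1/\rho\le w\le1}|1-wx|=\max\{1-x/\rho,\ x-1\},\qquad x\ge0.
$$

Write $f=\ln\phi_\rho$. Then $f(x)\le\ln(1+x)$. If $\rho>1$, then $f$ is locally Lipschitz and

$$
\phi_\rho\ge\frac{\rho-1}{\rho+1},\qquad |f'(x)|\le\frac{C}{1+x}\quad\text{a.e.} \tag{6}
$$

**Lemma 1.** There is a unique $\alpha=\alpha(\rho)\in[1/2,1)$ such that

$$
\int_0^\infty \ln\max\{1-x/\rho,\ x-1\}\,\frac{dx}{x^{1+\alpha}}=0. \tag{7}
$$

It is strictly increasing in $\rho$, with $\alpha(1)=1/2$ and $\alpha(\rho)\to1$ as $\rho\to\infty$. Moreover,

$$
R(y):=\int_1^\infty f(yx)\,\frac{dx}{x^{1+\alpha}}\ge c\ln(1+y),\qquad y\ge0. \tag{8}
$$

*Proof.* The function $f$ is negative on $(0,2)$ and positive on $(2,\infty)$. Hence $2^\alpha$ times the integral in (7) is continuous and strictly decreasing in $\alpha\in(0,1)$. It tends to $-\infty$ as $\alpha\to1$, because $f(x)\sim-x/\rho$ at zero.

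The integral is also strictly increasing in $\rho$. For $\rho=1$ and $\alpha=1/2$, it equals $2\int_0^\infty y^{-2}\ln|1-y^2|\,dy=0$. For fixed $\alpha<1$, its negative part tends to zero as $\rho\to\infty$, while its positive part is unchanged. This proves the claims about $\alpha$.

By (7),

$$R(y)=y^\alpha\int_y^\infty f(x)x^{-1-\alpha}dx=-y^\alpha\int_0^yf(x)x^{-1-\alpha}dx .$$

So $R$ is continuous and positive for $y>0$. It is asymptotic to $y/(\rho(1-\alpha))$ at zero and to $(\ln y)/\alpha$ at infinity, which gives (8). ∎

### B. Lower Bounds

Let $\Phi$ be the transition matrix of $A(\varpi(t))$. Over a round $[0,\Delta]$ with gain $K=(k_1,k_2,k_3)$, mode (4) is multiplied by $\Phi(\Delta,0)(I-\lambda GK)$, where $G=\int_0^\Delta\varpi(t)\Phi(0,t)B\,dt$. The determinant of this map is

$$
e^{-\int_0^\Delta\varpi}\,(1-\lambda g),\qquad g=KG. \tag{9}
$$

The next lemma shows that no choice of gain makes $g$ insensitive to the lag.

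**Lemma 2.** Let $\rho>1$ and $\Delta\le t_*$. Put $\gamma=\sup_{\varpi(\cdot)}|g|$. Then

$$\gamma\asymp|k_1|\Delta^3+|k_2|\Delta^2+|k_3|\Delta,$$

and for every $\lambda>0$,

$$\sup_{\varpi(\cdot)}\ln|1-\lambda g|\ge f(\lambda\gamma)-C\Delta .$$

*Proof.* We may assume $K\ne0$. Let $g^+$ and $g^-$ be the supremum and infimum of $g$. Put $\chi(t)=k_1t^2/2-k_2t+k_3$, and let $I_+$ and $I_-$ be the integrals of its positive and negative parts over $[0,\Delta]$. Equivalence of norms on quadratic polynomials gives

$$I:=I_++I_-\asymp|k_1|\Delta^3+|k_2|\Delta^2+|k_3|\Delta .$$

The entries of $\Phi(0,t)B$ are $t^2/2$, $-t$ and $1$, each multiplied by a number in $[1,e^{\varpi_+\Delta}]$. Thus $|g-\int\varpi\chi|\le C_1\Delta I$ for a constant $C_1$. In particular, $\gamma\le CI$.

Set $w_+=\varpi_+-C_1\Delta$ and $w_-=\varpi_-+C_1\Delta$. Choose $\Delta_0>0$ so that $w_+-w_-\ge(\varpi_+-\varpi_-)/2$ whenever $\Delta\le\Delta_0$. For such $\Delta$, switching $\varpi$ between its extremes according to the sign of $\chi$ gives

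$$g^+\ge w_+I_+-w_-I_-,\qquad g^-\le w_-I_+-w_+I_- .$$

Hence $g^+-g^-\ge cI$, and $g^-\le g^+/\rho'$ with $\rho'=w_+/w_-$.

For $\Delta_0\le\Delta\le t_*$, take constant lags $\varpi\equiv w$. Then $g$ is $e^{w\Delta}(k_3-k_2/w+k_1/w^2)$ plus a rational function of $w$, so it is not constant on $[\varpi_-,\varpi_+]$. Compactness in $(\Delta,K/\|K\|)$ again gives $g^+-g^-\ge cI$.

In both cases $\gamma\asymp I$. If $\gamma=-g^-$, then $\sup|1-\lambda g|\ge1+\lambda\gamma\ge\phi_\rho(\lambda\gamma)$, as required.

If $\gamma=g^+$, both cases give $g^-\le\gamma/\rho'$ for some $\rho'$ with $\rho'\ge1+c$ and $0\le\rho-\rho'\le C\Delta$. Therefore $\sup|1-\lambda g|\ge\phi_{\rho'}(\lambda\gamma)$. Since $\phi_{\rho'}\ge c$ and $\phi_\rho-\phi_{\rho'}\le2(\rho-\rho')$, we have $\ln\phi_{\rho'}\ge f-C\Delta$. ∎

**Theorem 1.** Every protocol (3) that satisfies (5) has cost at least $15N/16$. If it is time-triggered, its cost is at least $cN^{2\alpha(\rho)}$.

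*Proof.* The first bound is the usual propagation argument. Start from $e_i(0)=(1,0,0)^T$ for all followers. By induction, only vehicles $1,\dots,j$ can have nonzero input in round $j$. If $m$ rounds start before $t_*$, then $N-m\le\|e(t_*)\|^2\le N/16$. This also proves the second bound for $\rho=1$.

Now let $\rho>1$, so that $\alpha>1/2$. We may assume that $N$ is large. Consider a time-triggered protocol of cost $m$, with its last round cut off at $t_*$. Let $\Delta_j$ be the round lengths and $\gamma_j$ the corresponding numbers from Lemma 2. Define

$$E(\lambda)=\sum_{j=1}^m f(\lambda\gamma_j),\qquad S(\lambda)=\sum_{j=1}^m\ln(1+\lambda\gamma_j).$$

*Step 1: Determinants.* For each mode and each lag, the map $x(0)\mapsto x(t_*)$ has determinant at most $M^3$ in modulus. The lag can be chosen independently in each round. By (9) and Lemma 2,

$$
E(\lambda_n)\le C,\qquad n=1,\dots,N. \tag{10}
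$$

*Step 2: Averaging over the spectrum.* We integrate $E$ against a power weight, a classical device in the theory of entire functions.

By (6), $|\lambda E'(\lambda)|\le CS(\lambda)$. Together with (2) and (10), this gives

$$E(\lambda)\le C+\frac{CS(\lambda)}{N\sqrt\lambda},\qquad \lambda_1\le\lambda\le1 .$$

For $\lambda\ge1$ we have $E(\lambda)\le S(1)+m\ln\lambda$. By concavity, $S(\lambda)\le(\lambda/\mu)S(\mu)$ for $\lambda\ge\mu$. Using (8) and $\alpha>1/2$, we obtain for $\mu\in[\lambda_1,1]$

$$
cS(\mu)\le\sum_jR(\mu\gamma_j)=\mu^\alpha\int_\mu^\infty\frac{E(\lambda)}{\lambda^{1+\alpha}}\,d\lambda
\le C+\frac{CS(\mu)}{N\sqrt\mu}+C\mu^\alpha\bigl(S(1)+m\bigr).
$$

If $\mu\ge C_2N^{-2}$ with $C_2$ large, the middle term can be absorbed on the left. Hence

$$S(\mu)\le C+C\mu^\alpha\bigl(S(1)+m\bigr),\qquad C_2N^{-2}\le\mu\le1 .$$

First take $\mu$ to be a small constant and use $S(1)\le S(\mu)+m\ln(1/\mu)$. This gives $S(1)\le Cm$.

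Next take $\mu=m^{-1/\alpha}$. If $\mu<C_2N^{-2}$, the theorem follows. Otherwise $S(\mu)\le C$. Since $1+\mu\sum_j\gamma_j\le e^{S(\mu)}$, there is a constant $C_3\ge1$ with

$$
\sum_j\gamma_j\le C_3m^{1/\alpha}. \tag{11}
$$

*Step 3: The position and velocity gains.* Inequality (11) controls $\sum_j\Delta_j|k_{j3}|$. We need the same control of the other two gains.

Put $\lambda_*=1/(2C_3m^{1/\alpha})$. If $\lambda_*<\lambda_1$, the theorem follows. Otherwise (2) provides an eigenvalue $\lambda\in[\lambda_*/9,\lambda_*]$.

For this mode, $\lambda\sum_j\gamma_j\le1/2$. By (9), each map $x(0)\mapsto x(t_j)$ has determinant at least $e^{-\varpi_+t_*}/2$. Its norm is at most $M$, so its inverse has norm at most $C$. Consequently, for every lag, a solution of norm one at some $t_j$ has norm at most $C$ throughout $[0,t_*]$.

Partition $[0,t_*)$ into $\lceil t_*/\delta\rceil$ windows of length at most $\delta$. Let $\mathcal J$ be the set of rounds that start in one window, and put

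$$W=\lambda\sum_{j\in\mathcal J}\Delta_j\bigl(|k_{j1}|+|k_{j2}|\bigr).$$

Let $\varpi$ equal a constant $w_j$ in round $j$. For $n\in\{1,2\}$, take the solution that equals the $n$-th unit vector at the start of the first round in $\mathcal J$. Integrating $\dot a=\varpi(u-a)$ over these rounds gives

$$\Bigl|\lambda\sum_{j\in\mathcal J}w_j\Delta_jK_jx(t_j)\Bigr|\le C .$$

Within the window, $p$ and $v$ change by at most $C\delta$. Also $\lambda\sum_j\Delta_j|k_{j3}|\le C$ by Lemma 2. Therefore

$$\Bigl|\lambda\sum_{j\in\mathcal J}w_j\Delta_jk_{jn}\Bigr|\le C+C\delta W .$$

Apply this with $w_j=\varpi_+$ where $k_{jn}>0$ and $w_j=\varpi_-$ elsewhere, and then with the opposite choice. Subtracting and summing over $n$ yields $(\varpi_+-\varpi_-)W\le C+C\delta W$. For a small constant $\delta$, we get $W\le C$. Summing over the windows,

$$
\sum_j\Delta_j\|K_j\|\le C/\lambda\le Cm^{1/\alpha}. \tag{12}
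$$

*Step 4: The slowest mode.* Start mode $\lambda_1$ at $(1,0,0)^T$, which is an equilibrium when $u=0$. By (5) and variation of constants,

$$
\tfrac34\le\|x(t_*)-x(0)\|\le C\lambda_1\sum_j\Delta_j\|K_j\| . \tag{13}
$$

Combining (12) and (13) gives $m^{1/\alpha}\ge cN^2$. ∎

*Remark 1:* Inequality (13) also holds along the corresponding trajectory of an event-triggered protocol. Thus every protocol satisfying (5) uses a gain of norm at least $cN^2$.

*Remark 2:* For $\rho>1$, periodic sampling with a constant gain costs at least $cN^2$. All complete rounds then have the same $\gamma_j=\gamma$, and Lemma 2 gives $\gamma_m\le C\gamma$ for the last one. Inequality (10) at $\lambda_N$ forces $\gamma\le C$. So (11) holds with $m$ in place of $m^{1/\alpha}$, and Steps 3 and 4 apply.

### C. Construction of Step Lists

For a finite list $U=(\xi_1,\dots,\xi_m)$ of positive numbers, define

$$
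\Pi_U(\nu)=\prod_{j}\phi_\rho(\nu\xi_j),\qquad
\Sigma_U(\nu)=\sum_i\xi_i\prod_{j>i}\phi_\rho(\nu\xi_j).
$$

The first quantity measures contraction, and the second measures accumulated perturbations. Concatenation obeys $\Sigma_{UU'}=\Pi_{U'}\Sigma_U+\Sigma_{U'}$.

Call $U$ an *$L$-list* if, for all $\nu\in[0,1]$,

$$\Pi_U(\nu)\le(1+\nu L)^{-2}\quad\text{and}\quad \Pi_{U'}(\nu)\le1\ \text{ for every prefix }U' .$$

Let $Q(U)$ be the maximum of $\sum_j\xi_j$ and of $\Sigma_{U'}(\nu)$ over all prefixes $U'$ and all $\nu\in[0,1]$.

**Lemma 3.** Let $\rho\ge1$ and $L\ge1$.

(i) There is an $L$-list with $m+\sum_j\ln(1+\xi_j)\le CL^\alpha$.

(ii) For every $\epsilon>0$, there is an $L$-list with $m\le CL^{\alpha+\epsilon}$ and $Q(U)\le CL$.

*Proof.* (i) We first find an infinite family $(\xi_j)$ with $\prod_j\phi_\rho(\nu\xi_j)\le(1+y)^{-2}$, where $y=\nu L$.

If $\rho=1$, take four copies of $L/j^2$ for each $j\ge1$. The product is $(\sin z/z)^4$ with $z=\pi\sqrt y$. The bound follows from

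$$\sin^{-2}z=\sum_{n\in\mathbb Z}(z-n\pi)^{-2}\ge z^{-2}+\pi^{-2}.$$

If $\rho>1$, take $\xi_j=L(J/j)^{1/\alpha}$ for $j>J$. A sum differs from the corresponding integral by at most the total variation of the summand. By (6)–(8),

$$
\begin{aligned}
\sum_{j>J}f(\nu\xi_j)&\le\int_J^\infty f\bigl(y(J/s)^{1/\alpha}\bigr)\,ds+\int_0^y|f'|\\
&\le-J\alpha R(y)+C\ln(1+y)\le-2\ln(1+y)
\end{aligned}
$$

for a large constant integer $J$.

In both cases, comparison with an integral gives $\sum_j\ln(1+\xi_j)\le CL^\alpha$. In particular, the entries that are at most $1/2$ have sum $s_0\le CL^\alpha$.

These small entries contribute a product of at least $e^{-2\nu s_0/\rho}$. Replace them by $\lceil4s_0\rceil$ copies of $1/2$, which contribute at most $e^{-2\nu s_0/\rho}$. The result is a finite list with the required size and total product.

Sort this list increasingly. For each $\nu$, the factors that are at most one come first. Hence no prefix product exceeds $\max\{1,\Pi_U(\nu)\}=1$.

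(ii) We interleave lists recursively, in the spirit of the stable orderings in [6], [7]. We may assume $\alpha+\epsilon<1$.

Let $V=(\zeta_1,\dots,\zeta_d)$ be a $b$-list from (i). For $x\ge1$, every prefix $V'$ satisfies $\ln\Pi_{V'}(x)\le Cb^\alpha\ln(1+x)$. So there is a positive integer $r\le Cb^\alpha$ such that

$$
(1+x)^{-2r}\,\Pi_{V'}(x)\le(1+bx)^{-2},\qquad x\ge1. \tag{14}
$$

Fix $b$ so large that $r+d\le b^{\alpha+\epsilon}\le b/2$. From now on, constants may depend on $b$. Let $U_0$ be a $1$-list, and define

$$
U_{n+1}=(\underbrace{U_n,\dots,U_n}_{r\text{ copies}},\ b^n\zeta_1,\ U_n,\ b^n\zeta_2,\ U_n,\ \dots,\ b^n\zeta_d,\ U_n).
$$

Write $x=\nu b^n$. By induction, $U_n$ is a $b^n$-list: the inductive step uses the defining property of $V$ when $x\le1$, and (14) when $x\ge1$. The length of $U_n$ is at most $C(r+d)^n$. Its sum $\Lambda_n$ satisfies $\Lambda_{n+1}\le(b/2)\Lambda_n+Cb^n$, so $\Lambda_n\le Cb^n$.

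It remains to bound $\Sigma$ on prefixes. Fix $\nu$, and put $\Sigma_n=\Sigma_{U_n}(\nu)$ and $z_n=\Sigma_n+b^n/(1+x)$. At the end of each leading copy of $U_n$, the running value of $\Sigma$ is at most $r\Sigma_n$. Appending a pair $(b^n\zeta,U_n)$ changes a running value $\Sigma$ to at most

$$\frac{(1+x\zeta)\Sigma+b^n\zeta}{(1+x)^2}+\Sigma_n\le\Sigma_n+\frac{C(\Sigma+z_n)}{1+x}.$$

There are only $d$ pairs. So the running value at the end of every copy is at most $Cz_n$, and

$$\Sigma_{n+1}\le\Sigma_n+\frac{Cz_n}{1+x}.$$

When $x\le b$, we have $\Sigma_n\le\Lambda_ne^{\nu\Lambda_n}\le Cb^n$. When $x\ge1$, the last display gives

$$\nu\Sigma_{n+1}+1\le(\nu\Sigma_n+1)(1+C/x).$$

The product of these factors is bounded, because $x$ grows geometrically with $n$. Hence $z_n\le Cb^n/(1+x)$ for all $n$.

It follows that the running value at the start of every copy of $U_n$ is at most $Cb^n$. Prefix products within a copy are at most one. So the largest prefix value of $\Sigma$ increases by at most $Cb^n$ from $U_n$ to $U_{n+1}$, and $Q(U_n)\le Cb^n$. Take the least $n$ with $b^n\ge L$. ∎

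### D. Protocols That Attain the Lower Bounds

**Theorem 2.** There is an absolute constant $C_0$ such that, for all $\varsigma>0$ and $M\ge C_0(1+\varsigma)^2$, requirement (5) is met by each of the following:

(a) a time-triggered protocol with at most $CN^{2\alpha(\rho)}(1+t)$ rounds in $[0,t]$;

(b) an event-triggered protocol with at most $CN(1+t)$ rounds in $[0,t]$.

Each protocol uses a single nonzero gain $K$. For every $\epsilon>0$, one can also ensure $\|K\|\le CN^2$, at the price of a factor $N^\epsilon$ in the number of rounds.

*Proof. Design.* Let $L=4/\lambda_1$. Take an $L$-list $U=(\xi_1,\dots,\xi_m)$, built for the ratio $\rho$ in case (a) and for the ratio $1$ in case (b). Write $\phi$ for the corresponding multiplier.

Put $\omega=\max\{2\varsigma,1\}$. Choose a frame length $T$ with $\varpi_-T\le1$ and $e^{\omega T/2}\le2$, to be reduced below. Set

$$
k=\frac{2Q(U)}{\varpi_-T},\qquad K=\frac k4\,(\omega^2,2\omega,1),\qquad \sigma_j=\frac{\xi_j}{k}\le\frac12 .
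$$

Each frame has $m$ rounds with gain $K$, followed by one round with zero gain. We number the rounds within a frame.

In case (a), round $j$ lasts $-\ln(1-\sigma_j)/\varpi_+$.

In case (b), round $j$ ends when some vehicle $i\in\{0,\dots,N\}$ with $u_i\ne a_i(t_j)$ observes

$$
|a_i(t)-a_i(t_j)|\ge\sigma_j\,|u_i-a_i(t_j)|, \tag{15}
$$

and at the latest after time $-\ln(1-\sigma_j)/\varpi_-$.

In both cases round $j$ is shorter than $2\sigma_j/\varpi_-$, so the $m$ rounds fit in the frame.

*The steps actually taken.* Since the input is held,

$$
a_i(t)-a_i(t_j)=\sigma(t)\bigl(u_i-a_i(t_j)\bigr),\qquad \sigma(t)=1-e^{-\int_{t_j}^t\varpi}.
$$

In case (a), concavity of $1-e^{-x}$ shows that the round ends with $k\sigma\in[\xi_j/\rho,\xi_j]$.

In case (b), all vehicles with $u_i\ne a_i(t_j)$ trigger simultaneously, and the round ends with $k\sigma=\xi_j$ exactly. If there is no such vehicle, all accelerations are constant. The trajectory is then the one produced by $\varpi\equiv\varpi_-$, for which the timeout again gives $k\sigma=\xi_j$.

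*One frame.* Fix a trajectory and a mode. Put $\nu=\lambda/4\in[1/L,1]$ and $s=\omega^2p+2\omega v+a$. In round $j$,

$$
s(t)=\bigl(1-k\nu\sigma(t)\bigr)s(t_j)-\sigma(t)a(t_j)+\int_{t_j}^t(\omega^2v+2\omega a)\,dt'. \tag{16}
$$

Let $t_0$ be the start of the frame and $\bar x(t)=\max_{[t_0,t]}\|x\|$. The last two terms of (16) are at most $C\xi_j\bar x(t)/k$ in modulus, with $C$ independent of $T$. The coefficient of $s(t_j)$ has modulus at most $\phi(\nu\xi_j)$ at the end of the round, and at most $\max\{1,\phi(\nu\xi_j)\}$ during it.

After a prefix $U'$, it follows that

$$|s|\le\Pi_{U'}(\nu)\,|s(t_0)|+C\,\Sigma_{U'}(\nu)\,\bar x/k .$$

In the zero-gain round, $|\dot s|\le C\|x\|$. Since $\Pi_U(\nu)\le1/4$ and $Q(U)/k=\varpi_-T/2$, we obtain throughout the frame

$$
|s(t)|\le|s(t_0)|+CT\bar x(t),\qquad |s(t_0+T)|\le\tfrac14|s(t_0)|+CT\bar x(t_0+T).
$$

*Convergence.* Let $Z(t)=\max_{t'\le t}e^{\omega t'/2}\|x(t')\|$. Iterating over frames and using $e^{\omega T/2}\le2$ gives

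$$
e^{\omega t/2}|s(t)|\le2|s(0)|+CTZ(t). \tag{17}
$$

The vector $z=(\omega^2p,\omega v)^T$ obeys

$$\dot z=\omega Dz+\omega\begin{bmatrix}0\\ s\end{bmatrix},\qquad D=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\qquad \|e^{Dt}\|\le C_0e^{-3t/4}.$$

Also $\|x\|\le C_0(\|z\|+|s|)$ and $\|z(0)\|+|s(0)|\le C_0\omega^2\|x(0)\|$. Variation of constants and (17) now yield

$$Z(t)\le C_0\omega^2\|x(0)\|+CTZ(t).$$

Choose $T$, independently of $N$, so that $CT\le1/2$. Summing squares over the modes proves (5).

Since $L\asymp N^2$, the round counts follow from Lemma 3(i). Using Lemma 3(ii) with $\epsilon/2$ instead gives $k\le CN^2$. ∎

Theorems 1 and 2 identify the optimal costs as $\Theta(N^{2\alpha(\rho)})$ and $\Theta(N)$. The gap arises because a clock fixes each step only up to the factor $\rho$, while (15) ends the round when the intended step has been delivered. No polynomial gain bound is claimed for the versions based on Lemma 3(i).

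### E. Resilience to DoS Attacks

The following condition is the one obtained for single loops by Feng and Tesi [14].

**Corollary 1.** Suppose $\vartheta:=1-1/D_2-h/T_2>0$. For every $\varsigma>0$ there is an $M$, independent of $N$, for which the conclusions of Theorem 2 hold under the attacks of Section II-C. The protocols are restarted after each affected interval.

*Proof.* Use Theorem 2 with a larger rate $\varsigma'$. The interval $[0,t)$ contains at most $1+T_1+t/T_2$ unaffected intervals, of total length at least $\vartheta t-D_1-hT_1$. With zero input, $\frac{d}{dt}\|e\|^2\le2\|e\|^2$. Hence

$$
\|e(t)\|\le\bigl[C_0(1+\varsigma')^2\bigr]^{1+T_1+t/T_2}\,e^{\,t-\varsigma'(\vartheta t-D_1-hT_1)}\,\|e(0)\| .
$$

The decay rate $\vartheta\varsigma'-1-T_2^{-1}\ln[C_0(1+\varsigma')^2]$ exceeds $\varsigma$ for large $\varsigma'$. Restarts add $O(1+t)$ frames, and retries add $O(1+t)$ transmissions per vehicle. ∎

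### F. The Cost of the Dynamic Event-Triggered Mechanism

Consider the mechanism of [1] with no attack and with the lag equal to its nominal value $\bar\varpi$. Write $\bar A=A(\bar\varpi)$ and $\bar B=\bar\varpi B$.

The estimate $\hat x_i$ follows $\dot{\hat x}_i=\bar A\hat x_i$. It is reset to $x_i$ at time zero and at each broadcast of vehicle $i$, so the leader's estimate is exact. Put $\varepsilon_i=\hat x_i-x_i$ and $\hat q=(\mathcal H\otimes I_3)(e+\varepsilon)$. With the sign used in the error dynamics of [1], the input is $u_i=-K\hat q_i$.

Let $F_i=\beta_1\|\varepsilon_i\|^2-\beta_2\|\hat q_i\|^2$. Vehicle $i$ broadcasts when $F_i\ge\varphi_i\theta_i$, where

$$\dot\theta_i=-\varrho_i\theta_i-\eta_iF_i .$$

Here $\beta_1,\beta_2>0$ and $\varphi_i,\varrho_i,\eta_i,\theta_i(0)\ge0$. Put $\beta=\sqrt{\beta_1/\beta_2}$.

By a Schur complement, the strict matrix inequality of [1, Theorem 1] implies that, for some $P>0$ and some $\kappa\in(0,1)$,

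$$
2e^T(I_N\otimes P)\bigl[(I_N\otimes\bar A)e-(I_N\otimes\bar BK)\hat q\bigr]+\|\hat q\|^2\le\kappa^2\beta^2\|\varepsilon\|^2 \tag{18}
$$

for all $e$ and $\varepsilon$. By a *fixed margin* we mean that $\kappa$ does not depend on $N$. All other design parameters may depend on $N$.

**Theorem 3.** Suppose that this mechanism satisfies (18) with a fixed margin, and that (5) holds at the nominal lag for all sufficiently large initial errors. Then, for large $N$, some initial error causes at least

$$\frac{cN^4}{1+\|K\|}$$

broadcasts per follower in $[0,t_*]$, averaged over the followers. In particular, this number is $\Omega(N^2)$ if $\|K\|=O(N^2)$.

*Proof.* The unit eigenvector $w$ of $\lambda_1$ has entries

$$w_i=\frac{2}{\sqrt{2N+1}}\sin\frac{i\pi}{2N+1}.$$

Take $e_i(0)=r(w_i,0,0)^T$ with $r$ large. We may assume that the total number $n$ of broadcasts is finite. Write $\|\cdot\|_2$ for the norm of $L^2[0,t_*]$.

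The trigger ensures $F_i\le\varphi_i\theta_i$ almost everywhere, so $\theta_i\ge0$. Thus $\int_0^{t_*}F_i$ is at most $\theta_i(0)/\eta_i$ if $\eta_i>0$, and at most $\varphi_i\theta_i(0)t_*$ otherwise. Hence

$$\beta\|\varepsilon\|_2\le\|\hat q\|_2+b_0,$$

where $b_0$ does not depend on $r$. Setting $e=0$ in (18) shows that $\beta\ge\|\mathcal H\|\ge1$.

Apply (18) to the components orthogonal to the first mode, and integrate. These components start at zero, so their part of $\hat q$ has norm at most $\kappa\beta\|\varepsilon\|_2$. Adding the first mode,

$$
\|\hat q\|_2\le\kappa\beta\|\varepsilon\|_2+\lambda_1\bigl(\|e\|_2+\|\varepsilon\|_2\bigr)
\le(\kappa+\lambda_1)\bigl(\|\hat q\|_2+b_0\bigr)+C\lambda_1r .
$$

Taking first $N$ and then $r$ large, we get $\|\hat q\|_2+\|\varepsilon\|_2\le C\lambda_1r$.

Let $J_1,\dots,J_n$ be the sizes of the jumps of the estimates. Between broadcasts, $\dot\varepsilon_i=\bar A\varepsilon_i+\bar BK\hat q_i$, and each broadcast resets $\varepsilon_i$ to zero. Therefore

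$$
\sum_jJ_j^2\le2\sum_i\int_0^{t_*}\|\varepsilon_i\|\,\|\dot\varepsilon_i\|\,dt\le C(1+\|K\|)\lambda_1^2r^2 .
$$

For large $N$, there is a time $t\in[t_*/2,t_*]$ with $\|\varepsilon(t)\|\le r/4$. At that time, $\hat e=e+\varepsilon$ has norm at most $r/2$.

Between jumps, $\dot{\hat e}_i=\bar A\hat e_i$, and $\bar Ae_i(0)=0$. So $\|\hat e_i(t)-e_i(0)\|$ is at most $C$ times the sum of the jumps of vehicle $i$. By the Cauchy–Schwarz inequality,

$$
\frac{r^2}{2}\le e(0)^T\bigl(e(0)-\hat e(t)\bigr)\le\frac{Cr}{\sqrt N}\sum_jJ_j
\le C\lambda_1r^2\sqrt{\frac{n(1+\|K\|)}{N}} .
$$

Since $\lambda_1\asymp N^{-2}$, this gives $n/N\ge cN^4/(1+\|K\|)$. ∎

## IV. Numerical Illustration

Put $x_*=2\rho/(1+\rho)$. Splitting (7) at $x_*$ and expanding the logarithms gives

$$
\sum_{n\ge1}\frac1n\left[\frac{(x_*/\rho)^n}{n-\alpha}+\frac{x_*^{-n}}{n+\alpha}\right]=\frac{\ln x_*}{\alpha}+\frac1{\alpha^2}.
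$$

Numerically, $2\alpha\approx1.19$ for $\rho=1.5$, and $2\alpha\approx1.61$ for $\rho=5$. The lag interval $[0.34\,\mathrm s,0.82\,\mathrm s]$ used in [1] has $\rho=41/17$ and $2\alpha\approx1.37$. For this interval, the costs of meeting (5) as $N\to\infty$ are as follows.

| Scheme | Broadcasts per vehicle | Result |
|---|---|---|
| Mechanism of [1], fixed margin, gain $O(N^2)$ | $\Omega(N^2)$ | Theorem 3 |
| Periodic rounds with a constant gain | $\Omega(N^2)$ | Remark 2 |
| Best time-triggered rounds | $\Theta(N^{2\alpha})$, $2\alpha\approx1.37$ | Theorems 1 and 2 |
| Trigger (15) with gain $O(N^2)$ | $O(N^{1+\epsilon})$ | Theorem 2 |
| Best event-triggered rounds | $\Theta(N)$ | Theorems 1 and 2 |

## V. Conclusion

For bidirectional platoons under synchronous sample-and-hold control, the range of the powertrain lag determines the exponent of the time-triggered communication cost. An event trigger with a cyclic sequence of thresholds removes this dependence and reaches the propagation limit. At gain order $N^2$, it saves a factor $N^{1-\epsilon}$ over fixed-margin designs of [1], and the order of its cost is unchanged under the attacks of Corollary 1.

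The time-triggered lower bound uses rapidly varying lags. The constructions use a common lag, exact measurements and unconstrained inputs. We have not determined the optimal cost for asynchronous timetables, for predictor-based holds, or for lags that differ between vehicles.
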